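# Logarithmic Corrections in Forward-Backward Stochastic Control and Applications to Time Inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract**: The control problem of Peng (1993) for forward-backward stochastic differential equations is time-inconsistent in general. We determine how its optimal value grows with the horizon $T$. The forward state is a uniformly elliptic controlled diffusion on a torus, the control set is compact, and the backward state $Y$ is scalar. The coefficients are smooth and independent of time and of $Y$, and the cost grows quadratically in $Z$. If the control can alter the growth rate of $Y$, the value per unit time converges to a constant $\lambda$, given by ergodic problems in which $Z$ is a free control. Under further nondegeneracy conditions, the value equals $\lambda T+\frac k2\kappa\log T+O(1)$, with an explicit $\kappa>0$. Here $k=1$, $2$ or $3$ according as an implicit constraint on $Y$ is slack, critical or binding. Under the same conditions, every classical solution of the extended Hamilton-Jacobi-Bellman (HJB) equation on the torus exceeds the value by an amount of order at least $T$.

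## 1 Introduction

We are concerned with the behaviour, as $T\to\infty$, of

$$v_T(x)=\inf_{u(\cdot)}J_T(x;u),\qquad J_T(x;u)=\mathbb E\Big[\int_0^Tf(X_t,Z_t,u_t)\,dt+G(X_T)\Big],\tag{1.1}$$

where the infimum is over adapted controls and

$$dX_t=\mu(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dB_t,\qquad X_0=x\in\mathbb T^d,\tag{1.2}$$

$$dY_t=-h(X_t,Z_t,u_t)\,dt+Z_t\cdot dB_t,\qquad Y_T=\Phi(X_T).\tag{1.3}$$

Problems of this kind go back to Peng (1993). Write $\mathcal L^u=\mu\cdot\partial_x+\frac12\operatorname{tr}(\sigma\sigma^\top\partial_{xx})$. Assuming that an optimal feedback $u^*$ exists, Xu and Yang (2022) derive the extended HJB equation

$$\begin{cases}\partial_tv+\min_{u\in U}\{\mathcal L^uv+f(x,\sigma^\top\partial_xg,u)\}=0,&v(T,\cdot)=G,\\ \partial_tg+\mathcal L^{u^*}g+h(x,\sigma(x,u^*)^\top\partial_xg,u^*)=0,&g(T,\cdot)=\Phi,\end{cases}\tag{1.4}$$

where $u^*(t,x)$ attains the minimum. They relate it to the equilibria of Björk, Khapko and Murgoci (2017). However, Wang, Yong and Zhou (2022) show that Peng's problem is generally time-inconsistent, and Zhang (2023) shows that an equilibrium can be dominated. So we ask: how does the optimal value grow with the horizon, and does (1.4) at least give the right rate?

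For classical nondegenerate ergodic problems, the value is a linear function of $T$ plus a bounded term; see, for example, Hu, Madec and Richou (2015). The closest work we know for a controlled backward state is Chen and Luo (2023), on turnpike properties of linear-quadratic problems. Problem (1.1) behaves differently, and our results are the following.

(**i**) Under Assumptions 1 and 2 below, $v_T/T$ converges to a constant $\lambda$. It is computed by treating $Z$ as a second control, subject to one constraint on the average of $h$ (Theorem 1).

(**ii**) Under the additional nondegeneracy Assumptions 3 and 4,

$$v_T(x)=\lambda T+\frac k2\,\kappa\log T+O(1),\qquad k\in\{1,2,3\}.\tag{1.5}$$

We also locate $Y_0$ for nearly optimal controls (Theorem 2).

(**iii**) Under Assumptions 1–3, classical solutions of (1.4) have a strictly larger growth rate. So do the costs of all Lipschitz feedbacks on the torus (Theorem 3).

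(**iv**) All three values of $k$ occur, and Assumption 4 cannot be dropped (Section 5).

Here is a heuristic for the three values. The state $Y$ must hit its target exactly, and a Brownian motion ends in a given unit interval with probability of order $T^{-1/2}$. If the interval touches a wall that the path must avoid, the order is $T^{-1}$ from the best starting point, and $T^{-3/2}$ from a point near the wall. The last exponent also underlies the correction of Bramson (1978) for branching Brownian motion. Although (1.1) has no state constraint, the comparison theorem for (1.3) creates such a wall.

Several ideas are borrowed. Running (1.3) forward with $Z$ as a control appears in Kohlmann and Zhou (2000) and Karnam, Ma and Zhang (2017). Radner (1981) showed that long horizons can remove the average cost of incentive constraints. Losses of order $\log T$ are known in online allocation (Lueker 1998; Bray 2019), and our case $k=1$ is their analogue. We know of no counterpart of the transition in (1.5) for forward-backward control. The proofs use perturbed test functions (Evans 1989) and the logarithmic transformation (Fleming 1978).

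Section 2 finds the growth rate and Section 3 proves (1.5). Section 4 treats feedbacks and equation (1.4). Section 5 gives examples, and Section 6 concludes.

## 2 An Ergodic Framework

Let $B$ be an $m$-dimensional Brownian motion with its augmented filtration. Controls are progressively measurable, with values in a compact subset $U$ of a Euclidean space. We write $a=(z,u)\in A:=\mathbb R^m\times U$. Unless indicated otherwise, constants $C$ and terms $O(\cdot)$ are uniform in $T$, $x$ and the control.

**Assumption 1.** The coefficients are $C^\infty$, the matrix $\sigma\sigma^\top$ is positive definite, $h$ is globally Lipschitz, and $C^{-1}|z|^2-C\le f\le C(1+|z|^2)$.

We use the following standard fact (Evans 1992; Arisawa and Lions 1998; for the regularity, Safonov 1988). Let $H$ be continuous, with
$$|H(x,\xi,u)-H(x',\xi',u)|\le C\big(|\xi-\xi'|+(1+|\xi|)|x-x'|\big).$$
Then there is exactly one constant for which $\min_u\{\mathcal L^u\phi+H(x,\partial_x\phi,u)\}=\text{constant}$ has a solution $\phi\in C^{2,\alpha}(\mathbb T^d)$. This solution is unique up to an additive constant. The same holds with a maximum.

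We may therefore define $(\rho_\pm,\phi_\pm)$, and $(\Lambda(p),\chi_p)$ for $p\in\mathbb R$, by

$$\rho_+=\max_{u}\{\mathcal L^u\phi_++h(x,z_+,u)\},\qquad\rho_-=\min_{u}\{\mathcal L^u\phi_-+h(x,z_-,u)\},$$

$$\Lambda(p)=\min_{a\in A}\{\mathcal L^u\chi_p+f(x,a)+p\,h(x,a)\},$$

where $z_\pm(x,u)=\sigma(x,u)^\top\partial_x\phi_\pm(x)$. In the last equation $z$ is chosen freely. The corresponding gaps are

$$\Gamma_\pm(x,u)=|\rho_\pm-\mathcal L^u\phi_\pm-h(x,z_\pm,u)|,\qquad \ell_p(x,a)=\mathcal L^u\chi_p+f+ph-\Lambda(p)\ge0.$$

The next assumption says that the control can alter the growth rate of $Y$.

**Assumption 2.** $\rho_-<\rho_+$.

By the maximum principle, $\Lambda(p)$ is the largest constant lying below $\mathcal L^u\chi+f+ph$ for some $\chi\in C^2$. Hence $\Lambda$ is concave. At a maximum point of $\chi_p-p\phi_\pm$, take $u$ with $\Gamma_\pm=0$ and take $z=z_\pm$. This gives

$$\Lambda(p)\le C+\min(p\rho_-,p\rho_+)\qquad\text{for all }p.\tag{2.1}$$

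Thus the maximum in

$$\lambda=\max_{p\in\mathbb R}\{\Lambda(p)-\max(p\rho_-,p\rho_+)\}\tag{2.2}$$

is attained.

### 2.1 Attainable values of the backward state

**Lemma 1.** *Let $\varepsilon>0$, and let $\Gamma$ be one of $\Gamma_\pm$, $\ell_p$. From any stopping time onward, one can choose an adapted process $u$ (respectively $a$) along which $\Gamma\le\varepsilon$ at all times. Its values lie in a compact set that is independent of $\varepsilon$, and of $p$ in a bounded interval.*

**Proof.** The zeros of $\Gamma$ lie in such a compact set, on which $\Gamma$ is uniformly continuous. Select measurably a zero of $\Gamma(X_t,\cdot)$, hold it until $X$ has moved a small fixed distance, and repeat. The switching times do not accumulate because $\mu$ and $\sigma$ are bounded. $\Box$

**Lemma 2.** *Under Assumption 1 there is a constant $C_0$ such that the following hold for every stopping time $\vartheta\le T$, with $\tau=T-\vartheta$.*

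*(i) Every control satisfies*
$$\rho_-\tau-C_0\le Y_\vartheta\le\rho_+\tau+C_0,\qquad \mathbb E_\vartheta\int_\vartheta^T|Z_t|^2dt\le C(1+\tau)^3.$$

*(ii) Let $y$ be $\mathcal F_\vartheta$-measurable, with $\rho_-\tau+C_0\le y\le\rho_+\tau-C_0$. Any control on $[0,\vartheta)$ has a continuation for which $Y_\vartheta=y$.*

**Proof.** Apply Itô's formula to $\phi_\pm(X)$ and linearize $h$ in $z$. Girsanov's theorem gives equivalent measures under which

$$\rho_\pm\tau+\phi_\pm(X_\vartheta)-Y_\vartheta=\mathbb E^\pm_\vartheta\Big[(\phi_\pm-\Phi)(X_T)\pm\int_\vartheta^T\Gamma_\pm\,dt\Big].$$

This proves the bounds on $Y$. The bound on $Z$ follows from Itô's formula for $Y^2$, since $|Yh|\le\frac14|Z|^2+C(1+\tau)^2$ on $[\vartheta,T]$.

For (ii), Lemma 1 provides continuations $u^\pm$ with $\Gamma_\pm\le1/T$. If $C_0$ is large enough, the same identity gives $Y^{u^-}_\vartheta\le y\le Y^{u^+}_\vartheta$. For an $\mathcal F_\vartheta$-measurable time $s\in[\vartheta,T]$, let $u^s$ equal the process $u^+$ before $s$ and the process $u^-$ after $s$. The usual stability estimates for (1.2)–(1.3) yield

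$$|Y_\vartheta^{u^s}-Y_\vartheta^{u^{s'}}|^2\le C_T\,\mathbb E_\vartheta\int_\vartheta^T|u^s_t-u^{s'}_t|^2dt\le C'_T|s-s'|.$$

Bisection of $[\vartheta,T]$ therefore converges to an $\mathcal F_\vartheta$-measurable $s$ with $Y^{u^s}_\vartheta=y$. $\Box$

We use Lemma 2 as follows. Choose a number $Y_0$ and a bounded process $a=(Z,u)$. Run (1.2)–(1.3) forward, stop at a time when (ii) applies, and append the continuation. By uniqueness, the resulting $(Y,Z)$ is the solution of (1.3) for the resulting control.

### 2.2 The growth rate

Itô's formula for $\chi_p(X)$ gives, for any square integrable process $a$,

$$\mathbb E_t\int_t^{t+L}(f+ph)\,ds=\Lambda(p)L+\mathbb E_t\int_t^{t+L}\ell_p\,ds+O(1),\tag{2.3}$$

where $O(1)$ depends on $p$. For a solution of (1.3) we have $\mathbb E\int_0^Th\,dt=Y_0+O(1)$, so

$$J_T(x;u)=\Lambda(p)T-pY_0+\mathbb E\int_0^T\ell_p\,dt+O(1).\tag{2.4}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $v_T\ge\lambda T-C$, and $v_T/T\to\lambda$ uniformly on $\mathbb T^d$.*

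**Proof.** The lower bound follows from (2.2), (2.4) and Lemma 2(i).

Put $F(\rho)=\sup_p\{\Lambda(p)-p\rho\}$. This function is convex, and it is finite on $[\rho_-,\rho_+]$ by (2.1). By the minimax theorem its minimum there is $\lambda$. It is therefore enough to prove $\limsup v_T/T\le F(\rho)$ at each interior point $\rho$ where $F$ is differentiable. At such a point the supremum has a unique maximizer $p$.

Fix $\varepsilon\in(0,1)$. There is $\delta_1>0$ such that $\Lambda(p')-p'\rho\le F(\rho)-2\delta_1$ for $p'=p\pm\varepsilon$. Start from $Y_0=\rho T$ and put $R_t=\rho(T-t)-Y_t$, so that $dR=(h-\rho)dt-Z\cdot dB$.

Divide time into blocks of length $L$. On a block starting at $t$, take $p'=p+\varepsilon$ if $R_t\ge0$ and $p'=p-\varepsilon$ otherwise. Use Lemma 1 to keep $\ell_{p'}\le\delta_1$ on the block. By (2.3),

$$\mathbb E_t\int_t^{t+L}\big(f+p'(h-\rho)\big)ds\le(F(\rho)-\delta_1)L+C_\varepsilon,$$
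$$\mathbb E_t\int_t^{t+L}\big(f+p(h-\rho)\big)ds\ge F(\rho)L-C.$$

Fix $L$ large. Subtracting gives $\pm\mathbb E_t[R_{t+L}-R_t]\le-1$ when $p'=p\pm\varepsilon$. The first inequality also gives

$$\mathbb E_t\int_t^{t+L}\big(f+p(h-\rho)\big)ds\le(F(\rho)+C\varepsilon)L,\tag{2.5}$$

with $C$ independent of $\varepsilon$.

The coefficients of $R$ are bounded. Hence, for small $\beta>0$, Taylor's formula yields
$$\mathbb E_t\cosh(\beta R_{t+L})\le(1-\beta/2)\cosh(\beta R_t)+\beta.$$
It follows that $\mathbb E\exp(\beta\max_I|R|)\le C_\varepsilon$ for every block $I$.

Let $\delta=\min(\rho_+-\rho,\rho-\rho_-)$ and $\vartheta=\inf\{t:|R_t|+C_0\ge\delta(T-t)\}$. A union bound over blocks shows that $T-\vartheta$ has an exponential tail, uniformly in $T$. For large $T$, Lemma 2(ii) applies at $\vartheta$. By Lemma 2(i), appending its continuation changes $\mathbb E\int_0^T(f+p(h-\rho))dt$ by at most $C_\varepsilon$. For the final control this expectation equals $J_T+O(1)$, because $Y_0=\rho T$. Summing (2.5) gives $v_T\le(F(\rho)+C\varepsilon)T+C_\varepsilon$. $\Box$

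## 3 The Logarithmic Correction

Let $p_*$ attain (2.2), and write $\ell=\ell_{p_*}$.

**Assumption 3.** (a) For each $x$, the function $\ell(x,\cdot)$ has exactly one zero $a_*(x)=(z_*(x),u_*(x))$. This zero is interior to $A$, and $Q(x)=\partial_{aa}\ell(x,a_*(x))$ is positive definite. (b) The numbers $S$ and $\bar c$ in (3.1) below are nonzero.

By (a) and the implicit function theorem, the Hamiltonian defining $\Lambda(p_*)$ is smooth near the jets of $\chi_{p_*}$. Schauder theory then shows that $\chi_{p_*}$ and $a_*$ are smooth. Let $\pi$ be the invariant probability of $\mathcal L_*=\mathcal L^{u_*(x)}$. The equation $\mathcal L_*\eta=H$ has a smooth solution whenever $H$ is smooth and $\int H\,d\pi=0$.

Set $\bar h=\int h(x,a_*)\,d\pi$, solve $\mathcal L_*\psi=\bar h-h(x,a_*)$, and define

$$b(x,a)=\mathcal L^u\psi+h(x,a)-\bar h,\qquad\Sigma(x,a)=\sigma(x,u)^\top\partial_x\psi-z.$$

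Thus $b(x,a_*)=0$. With $c(x)=\partial_ab^\top Q^{-1}\partial_ab$ evaluated at $a_*(x)$, put

$$S=\int|\Sigma(x,a_*)|^2d\pi,\qquad\bar c=\int c\,d\pi,\qquad\kappa=S/\bar c.\tag{3.1}$$

Write $\Delta=|a-a_*(x)|$. Assumptions 1 and 3(a) imply

$$C^{-1}\Delta^2\le\ell\le C\Delta^2,\qquad |b|+|\Sigma(x,a)-\Sigma(x,a_*)|\le C\Delta.\tag{3.2}$$

**Lemma 3.** *For each $N\ge1$ there is $\omega_0>0$ such that the following hold for $0<\omega\le\omega_0$ and $|q|\le N\omega$, with constants depending on $N$.*

*(i) For all $(x,a)$, $\ \ell+qb+\frac12cq^2\ge N\omega^2(\Delta+\Delta^2)-C\omega^3$.*

*(ii) The point $a_q(x)=a_*-qQ^{-1}\partial_ab(x,a_*)$ belongs to $A$. At this point, $\Delta=O(\omega)$, $b=-cq+O(\omega^2)$ and $\ell=\frac12cq^2+O(\omega^3)$.*

*Moreover, $\Lambda(p_*+q)=\Lambda(p_*)+\bar hq-\frac12\bar cq^2+O(|q|^3)$ as $q\to0$.*

**Proof.** By (3.2), inequality (i) holds when $\Delta\ge C'\omega$, provided $C'$ is large and $\omega_0$ is small. For $\Delta\le C'\omega$, Taylor's formula gives

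$$\ell+qb=\tfrac12(a-a_*)^\top Q(a-a_*)+q\,\partial_ab\cdot(a-a_*)+O(\omega^3).$$

The quadratic part has minimum $-\frac12cq^2$, attained at $a_q$. This proves (i), and Taylor's formula also gives (ii).

Let $\mathcal L_*\eta_1=c-\bar c$ and $\tilde\chi=\chi_{p_*}+q\psi+\frac12q^2\eta_1$. Then

$$\mathcal L^u\tilde\chi+f+(p_*+q)h=\Lambda(p_*)+\bar hq-\tfrac12\bar cq^2+\big(\ell+qb+\tfrac12cq^2+O(q^2\Delta)\big).$$

By (i) and (ii), the minimum over $a$ of the last bracket is $O(|q|^3)$. Comparing at the extrema of $\tilde\chi-\chi_{p_*+q}$ proves the expansion. $\Box$

Consequently $p_*$ is unique, $\bar h=\Lambda'(p_*)$, and $\bar c$ is the curvature of $-\Lambda$ at $p_*$. The first-order condition in (2.2) gives $\lambda=\Lambda(p_*)-p_*\bar h$ and leaves exactly three regimes.

| Regime | Multiplier | Average of $h$ |
|---|---|---|
| $k=1$ (slack) | $p_*=0$ | $\rho_-<\bar h<\rho_+$ |
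| $k=2$ (critical) | $p_*=0$ | $\bar h=\rho_\pm$ |
| $k=3$ (binding) | $\pm p_*>0$ | $\bar h=\rho_\pm$ |

**Assumption 4.** If $\bar h=\rho_\pm$, there is a point $x_0$ such that $\partial_zh(x_0,z_\pm(x_0,u),u)\ne0$ for every $u$ with $\Gamma_\pm(x_0,u)=0$.

This assumption is void when $k=1$.

**Theorem 2.** *Let Assumptions 1–4 hold. Then, uniformly in $x$,*

$$v_T(x)=\lambda T+\frac k2\,\kappa\log T+O(1)\qquad\text{as }T\to\infty.$$

*If $T$ is large and $J_T(x;u)\le v_T(x)+1$, then $|Y_0-\bar hT|$ is at most $C\sqrt T$ for $k=1$, lies in $[\sqrt T/C,\,C\sqrt T]$ for $k=2$, and is at most $C$ for $k=3$.*

### 3.1 Averaging out the forward state

Multiply $(Y,Z)$ by a nonzero constant and change $f,h,\Phi$ accordingly. This preserves $v_T,\lambda,\kappa,k$ and the assumptions. We may therefore suppose that $\bar c=1$, $S=\kappa$ and $p_*\ge0$, and that $\bar h=\rho_+$ when $k\ge2$. Put $\nu=0$ if $k=1$ and $\nu=1$ otherwise. Terms multiplied by $\nu$ are omitted when $\nu=0$.

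The process $R_t=\bar h(T-t)+\psi(X_t)-Y_t$ satisfies $dR=b\,dt+\Sigma\cdot dB$, and (2.4) becomes

$$J_T(x;u)=\lambda T+p_*R_0+\mathbb E\int_0^T\ell\,dt+O(1).\tag{3.3}$$

Let $\mathcal A^a$ be the generator of $(t,X,R)$. Take $\eta_1$ as in the proof of Lemma 3, and let $\mathcal L_*\eta_2=\frac12(\kappa-|\Sigma(x,a_*)|^2)$. Subscripts $t,r$ on test functions denote derivatives.

**Lemma 4.** *Let $\varphi(t,r)$ and $q(t,r)$ be smooth. Suppose that, at a given point, for some $M\ge0$ and $0<\omega\le1$,*

$$q=O(\omega),\qquad q_r,\,q_{rr},\,q_t=O(\omega^2),$$
$$\varphi_r=O(M),\qquad\varphi_{rr}=O(M\omega),\qquad\varphi_{rrr},\,\varphi_{rrrr},\,\varphi_{rt},\,\varphi_{rrt}=O(M\omega^2).$$

*Then $\hat\varphi=\varphi+q\varphi_r\eta_1+\varphi_{rr}\eta_2$ satisfies there, for all $(x,a)$,*

$$\mathcal A^a\hat\varphi=\varphi_t+\tfrac\kappa2\varphi_{rr}+\big(b+(c-1)q\big)\varphi_r+O\big(M\omega(\omega+\Delta+\Delta^2)\big).$$

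**Proof.** We have $\mathcal A^a\varphi=\varphi_t+b\varphi_r+\frac12|\Sigma|^2\varphi_{rr}$ and $|\Sigma|^2=|\Sigma(x,a_*)|^2+O(\Delta+\Delta^2)$. Let $\Pi$ be $q\varphi_r$ or $\varphi_{rr}$. Then $\Pi=O(M\omega)$ and $\Pi_t,\Pi_r,\Pi_{rr}=O(M\omega^2)$. Since $\mathcal L^u\eta_i=\mathcal L_*\eta_i+O(\Delta)$,

$$\mathcal A^a(\Pi\eta_i)=\Pi\,\mathcal L_*\eta_i+O\big(M\omega\Delta+M\omega^2(1+\Delta^2)\big).$$

Adding the three contributions proves the lemma. $\Box$

Suppose that $W$ satisfies the conditions on $\varphi$ with $M=\omega$. Take $q=W_r/2$, and write

$$W^\sharp=W+\tfrac12W_r^2\eta_1+W_{rr}\eta_2,\qquad\mathcal HW=W_t+\tfrac\kappa2W_{rr}-\tfrac12W_r^2.$$

Lemma 4 gives

$$\ell+\mathcal A^aW^\sharp=\mathcal HW+\big(\ell+W_rb+\tfrac12cW_r^2\big)+O\big(\omega^2(\omega+\Delta+\Delta^2)\big).$$

For small $\omega$, Lemma 3 now yields

$$\ell+\mathcal A^aW^\sharp\ge\mathcal HW-C\omega^3\quad\text{for every }a,\tag{3.4}$$

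$$\ell+\mathcal A^aW^\sharp\le\mathcal HW+C\omega^3\quad\text{for }a=a_{W_r}(x).\tag{3.5}$$

### 3.2 The lower bound

This part does not use Assumption 4. When $\nu=1$, Lemma 2(i) gives $R_t\ge-C_1$ for every control. For a large constant $K$, put $\tau=T-t+K$ and $r=R_t+\nu(K+C_1)$, so that $r\ge K$ when $\nu=1$. Define

$$w=(1+r^2\tau^{-3/2})^{1/2},\qquad P=\tau^{1/2}(w-1),$$

$$W=P+(\tfrac12+\nu)\kappa\log\tau-\nu\big(\kappa\log r+r^{-1/2}\big).$$

The function $P$ is a version of $r^2/(2\tau)$ with small slope. Direct calculation gives

$$P_r=\frac r{\tau w},\qquad P_{rr}=\frac1{\tau w^3},\qquad\tau^{1/2}P_r^2=1-w^{-2},$$

$$P_t-\tfrac12P_r^2=\frac{(w-1)^2(w+2)}{4\tau^{1/2}w^2}\ge\tfrac3{16}\tau^{1/2}P_r^4.$$

Set $\omega=|P_r|+\tau^{-1/2}+\nu/r$, which is at most $3K^{-1/4}$. We have $|P_{rt}|\le|P_r|/\tau$ and $P_{rrr},P_{rrrr},P_{rrt}=O(\tau^{-7/4})$. So $W$ satisfies the derivative bounds with constants independent of $K$, and (3.4) applies when $K$ is large. Furthermore,

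$$\mathcal HW=P_t-\tfrac12P_r^2-\frac{\kappa(1-w^{-3})}{2\tau}+\nu\Big[\frac\kappa8r^{-5/2}-\frac18r^{-3}-\frac{\kappa(1-w^{-1})}\tau-\frac{r^{-1/2}}{2\tau w}\Big].$$

Since $1-w^{-1}\le1-w^{-3}\le\frac32\tau^{1/2}P_r^2$, the two terms containing these factors are $O(\omega^3)$. Hence

$$\ell+\mathcal A^aW^\sharp\ge\tfrac3{16}\tau^{1/2}P_r^4+\nu\Big(\frac\kappa8r^{-5/2}-\frac{r^{-1/2}}{2\tau}\Big)-C\big(|P_r|^3+\tau^{-3/2}+\nu r^{-3}\big).$$

Young's inequality gives
$$|P_r|^3\le\varepsilon\tau^{1/2}P_r^4+C_\varepsilon\tau^{-3/2},\qquad r^{-1/2}\tau^{-1}\le\varepsilon r^{-5/2}+C_\varepsilon\tau^{-5/4}.$$
For $K$ large and fixed, we obtain $\ell+\mathcal A^aW^\sharp\ge-C\tau^{-5/4}$.

Now apply Itô's formula to $W^\sharp$. Its first derivatives in $(x,r)$ are bounded, so the stochastic integral is a martingale. Its terminal value is bounded because $R_T=(\psi-\Phi)(X_T)$. Let $r_0$ be the initial value of $r$ and put $\xi=r_0/\sqrt{T+K}$. As $P(0,r_0)\ge\xi^2/(2+|\xi|)$, we get

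$$\mathbb E\int_0^T\ell\,dt\ge\frac{\xi^2}{2+|\xi|}+(\tfrac12+\nu)\kappa\log T-\nu\kappa\log r_0-C.\tag{3.6}$$

By (3.3), the quantity $J_T-\lambda T-\frac k2\kappa\log T+C$ is at least

$$\frac{\xi^2}{2+|\xi|}\quad(k=1),\qquad\frac{\xi^2}{2+\xi}-\kappa\log\xi\quad(k=2),\qquad p_*r_0-\kappa\log r_0\quad(k=3).$$

Each expression is bounded below, which proves the lower bound in Theorem 2. Each also has compact sublevel sets, in $\mathbb R$ for $k=1$ and in $(0,\infty)$ otherwise. The assertions about $Y_0$ will therefore follow from the upper bound.

### 3.3 The upper bound

From now on $\tau=T-t$ and $r=R_t$. Put

$$W=\frac{r^2}{2\tau}+(\tfrac12+\nu)\kappa\log\tau-\nu\kappa\log r,$$
$$q=W_r=\frac r\tau-\frac{\nu\kappa}r,\qquad\omega=\frac{|r|}\tau+\tau^{-1/2}+\frac\nu r.$$

Then $\mathcal HW=0$. We fix $\delta$ small, then $K$ large, and consider large $T$.

**Step 1: The control.** Choose $Y_0$ so that $R_0$ equals $0$, $\sqrt T$ or $2K$ for $k=1$, $2$ or $3$, respectively. Run the system forward until

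$$\vartheta=\inf\{t:|R_t|+K^2\ge\delta(T-t)\}.$$

Up to this time, $\tau\ge K^2$ and $|r|\le\delta\tau$.

In a *regular phase* we use the smooth feedback $a=a_{q(t,R_t)}(X_t)$. If $\nu=0$, there is a single regular phase. If $\nu=1$, we start in a regular phase, which ends when $R$ falls to $K$. A *recovery phase* then runs until $R$ reaches $2K$, and the phases alternate. In regular phases $\omega\le\delta+2/K$, so Lemma 3 and (3.5) apply.

**Step 2: Recovery phases.** Use Lemma 1 to keep $\Gamma_+\le1/T$. With $n=\partial_zh(X,z_+,u)$, take $Z=z_++\varepsilon Vn$, where $V$ starts the phase at $1$ and solves

$$dV=\big[h(X,z_++\varepsilon Vn,u)-h(X,z_+,u)\big]dt-\varepsilon Vn\cdot dB.$$

The coefficients are Lipschitz in $V$ and vanish at $0$, so $V>0$. Itô's formula gives

$$d\big(R+(\phi_+-\psi)(X)\big)=dV-\Gamma_+\,dt.$$

Hence $|R-K-V|\le2+2\|\phi_+-\psi\|_\infty$. For $K$ large, it follows that $R\ge K/2$ and $V\le2K$ throughout the phase. For $\varepsilon=\varepsilon(K)$ small, the drift of $\log V$ is at least
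$$(\varepsilon-CK\varepsilon^2)|n|^2\ge\tfrac\varepsilon2|n|^2.$$

By Assumption 4 and compactness, there is an open ball $D$ around $x_0$ such that $|n|\ge C^{-1}$ whenever $X\in D$ and $T$ is large. Take a smooth function $\eta_0$ on the torus whose critical points all lie in $D$. For large $\beta$, ellipticity gives $\mathcal L^u\exp(\beta\eta_0)>0$ outside $D$, for all $u$. A small multiple $\eta_3$ of $\exp(\beta\eta_0)$ then satisfies
$$\tfrac\varepsilon2|n|^2+\mathcal L^u\eta_3\ge C^{-1}$$
throughout the phase.

Thus $\log V+\eta_3(X)$ is bounded above, has a bounded diffusion coefficient, and has drift at least $C^{-1}$. Each recovery phase therefore has conditional expected length at most $C$. The phases do not accumulate, since $R$ has bounded coefficients.

**Step 3: A Lyapunov estimate.** We claim that the number $\mathcal N$ of completed recoveries satisfies

$$\mathbb E\Big[(T-\vartheta)^3+\int_{\rm regular}\omega^3dt+\mathcal N\Big]\le C.\tag{3.7}$$

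In regular phases, Lemmas 3 and 4 give
$$\mathcal A^a\hat\varphi=\varphi_t+\tfrac\kappa2\varphi_{rr}-q\varphi_r+O(M\omega^2).$$
We apply this to two functions.

For $r^8\tau^{-5}$, take $M=(|r|+\sqrt\tau)^7\tau^{-5}$. The main term is
$$-3r^8\tau^{-6}+(28+8\nu)\kappa r^6\tau^{-5}.$$
If $|r|\le\sqrt\tau$, the error is $O(\tau^{-3/2})$. Otherwise $\omega\le3|r|/\tau$, and the error is $O(\delta r^8\tau^{-6})$.

For $r^{-1/2}$, when $\nu=1$, take $M=r^{-3/2}$. The main term is $-\frac\kappa8r^{-5/2}+\frac12r^{-1/2}\tau^{-1}$, and the error is $O(r^{-7/2}+\tau^{-3/2})$.

Let $\varphi=r^8\tau^{-5}+\nu r^{-1/2}$. For $\delta$ small and $K$ large, Young's inequality gives

$$\mathcal A^a\hat\varphi\le-r^8\tau^{-6}-\frac{\nu\kappa}{16}r^{-5/2}+C\tau^{-5/4}\le-C^{-1}\omega^3+C\tau^{-6/5}.$$

The last step uses $|r/\tau|^3\le r^8\tau^{-6}+\tau^{-6/5}$.

For $r\in[K/2,2K]$ and $\tau\ge K^2$, we have $\hat\varphi=r^{-1/2}+O(K^{-3/2})$ when $\nu=1$. So each completed recovery lowers $\hat\varphi$ by at least $\frac14K^{-1/2}$. A recovery interrupted at $\vartheta$ raises it by at most $C$.

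Finally, $\hat\varphi\le C$ at time $0$. At time $\vartheta$ we have $\delta\tau=|r|+K^2$, so $\hat\varphi\ge\frac12r^8\tau^{-5}-C\ge C^{-1}\tau^3-C$. Summing the increments of $\hat\varphi$ over all phases and taking expectations proves (3.7).

**Step 4: The cost.** By (3.5), $\ell+\mathcal A^aW^\sharp\le C\omega^3$ in regular phases. In recovery phases this expression is bounded, and their total expected length is at most $C(1+\mathbb E\mathcal N)$. Also $W^\sharp\ge-C$ at $\vartheta$, because $|r|\le\tau$. Itô's formula and (3.7) give

$$\mathbb E\int_0^\vartheta\ell\,dt\le W(0,R_0)+C.$$

At time $\vartheta$ we have $Y=\bar h\tau+\psi(X)-R$, with $|R|=\delta\tau-K^2$, and with $R\ge K/2$ if $\nu=1$. For $\delta$ small and $K$ large, this value lies in the interval of Lemma 2(ii). Append the continuation given there. By Lemma 2(i) and (3.7), $\mathbb E\int_\vartheta^T\ell\,dt\le C$. Now (3.3) yields

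$$v_T(x)\le\lambda T+p_*R_0+W(0,R_0)+C=\lambda T+\frac k2\kappa\log T+O(1).$$

Theorem 2 is proved. $\Box$

## 4 Comparison With the Extended HJB Equation

The control of Section 3.3 keeps track of $Y$ as well as $X$. We now show that a feedback of $(t,X)$ alone does not attain even the leading term.

Call a Borel map $u^*:[0,T]\times\mathbb T^d\to U$ a *classical feedback* if the second equation of (1.4) has a solution $g\in C^{1,2}([0,T]\times\mathbb T^d)$. By Schauder theory, every Lipschitz map qualifies. The cost is computed along any weak solution of (1.2), with $Y_t=g(t,X_t)$ and $Z_t=\sigma^\top\partial_xg(t,X_t)$. Weak solutions exist because the coefficients are bounded, measurable and uniformly elliptic (Krylov 1980).

**Theorem 3.** *Let Assumptions 1–3 hold. There are $\delta,C>0$ such that, for every $T$, every classical feedback costs at least $(\lambda+\delta)T-C$. In particular, every $C^{1,2}$ solution $(v,g)$ of (1.4) on the torus, with a Borel minimizer $u^*$, satisfies*

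$$v(0,x)-v_T(x)\ge\delta T/2$$

*once $T$ exceeds a threshold that depends only on the coefficients.*

**Proof.** Use the normalization of Section 3.1. After linearizing $h$ in $z$, the function $g$ solves a uniformly parabolic linear equation whose coefficients and source are bounded independently of $u^*$. The Harnack inequality of Krylov and Safonov (1980) gives
$$\operatorname{osc}g(t,\cdot)\le\beta\operatorname{osc}g(t+1,\cdot)+C$$
with $\beta<1$. Hence $\operatorname{osc}g(t,\cdot)\le C$, and $R_t$ stays within $C$ of a deterministic function of time.

Let $I\subset[0,T]$ be an interval of length $L\ge1$, and put $\mathcal E=\mathbb E\int_I\Delta^2dt$. Taking variances in $dR=b\,dt+\Sigma\cdot dB$ and using (3.2), we get

$$\mathbb E\int_I|\Sigma|^2dt\le C+2\,\mathbb E\Big(\int_Ib\,dt\Big)^2\le C+CL\mathcal E.$$

On the other hand, $|\Sigma|^2+2\mathcal L^u\eta_2\ge\kappa/2-C\Delta^2$. Itô's formula for $\eta_2(X)$ gives

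$$\mathbb E\int_I|\Sigma|^2dt\ge\kappa L/2-C-C\mathcal E.$$

For a large fixed $L$, these inequalities force $\mathcal E\ge C^{-1}$. Summing over disjoint intervals yields $\mathbb E\int_0^T\ell\,dt\ge\delta T-C$.

The proofs of (3.3) and Lemma 2(i) apply to weak solutions, and Lemma 2(i) gives $p_*R_0\ge-C$. This proves the first assertion. For a solution of (1.4), Itô's formula identifies $v(0,x)$ with the cost of $u^*$. The second assertion then follows from Theorem 1. $\Box$

**Remark 1.** Under these assumptions and for large $T$, the optimal feedback postulated by Xu and Yang (2022) does not exist among classical feedbacks on the torus. The interpretation of (1.4) as an equilibrium equation is unaffected.

## 5 Applications and Examples

### 5.1 Mean-variance control of an accumulated reward

Let $h=h(x,u)$ and $f=f_0(x,u)+\frac\gamma2|z|^2$, with $\gamma>0$. Then

$$J_T=\mathbb E\Big[\int_0^Tf_0\,dt+G(X_T)\Big]+\frac\gamma2\operatorname{Var}\Big(\int_0^Th\,dt+\Phi(X_T)\Big).$$

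Under Assumptions 1–3, only $k=1$ can occur. Indeed, if $\bar h=\rho_\pm$, then $\int\Gamma_\pm(x,u_*)\,d\pi=0$. It follows that $\psi-\phi_\pm$ is constant and $b=\mp\Gamma_\pm$. So $b$ has an interior extremum at $a_*$, which contradicts $\bar c>0$.

Therefore $v_T=\Lambda(0)T+\frac\kappa2\log T+O(1)$, where $\Lambda(0)$ is the risk-neutral ergodic value. Since $z_*=0$ and $\partial_zb=0$, the constant $\kappa$ does not involve $\gamma$. *Risk aversion affects only the bounded term.*

For instance, take $dX=u\,dt+dB$ with $|u|\le1$, let $f_0=\frac12|u|^2$, and let $h=h(x)$ be smooth and nonconstant. Integrating the ergodic equations over the torus gives
$$\rho_-<\int h\,dx<\rho_+,\qquad\Lambda(p)\le p\int h\,dx.$$
As $\Lambda(0)=0$, we have $p_*=0$ and $a_*=0$. Then $c=|\Sigma(x,a_*)|^2=|\partial_x\psi|^2$, so all the assumptions hold and $\kappa=1$. For every such $h$, every $\gamma>0$ and every dimension,

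$$v_T(x)=\tfrac12\log T+O(1).$$

By Theorem 3, classical equilibria cost at least $\delta T-C$.

### 5.2 A model with all three regimes

Let $X$ be a Brownian motion on the circle, and take $U=[-1,1]$, $\Phi=G=0$ and

$$h=u+z,\qquad f=\tfrac12u^2+\tfrac12(z-\alpha)^2,\qquad0<\alpha<3.$$

Here $Y$ is the price of the bounded payment stream $u$, and $\alpha$ is a target for its volatility. We have $\rho_\pm=\pm1$, and $\Lambda(p)=\alpha p-p^2$ for $|p|\le1$. Thus
$$p_*=(\alpha-1)^+/2,\qquad a_*=(\alpha-p_*,-p_*),\qquad\kappa=(\alpha-p_*)^2/2.$$
All the assumptions hold, and Theorem 2 gives

$$v_T=O(1)+\begin{cases}\dfrac{\alpha^2}4\log T,&0<\alpha<1,\\[6pt]\dfrac12\log T,&\alpha=1,\\[6pt]\dfrac{(\alpha-1)^2}4\,T+\dfrac{3(\alpha+1)^2}{16}\log T,&1<\alpha<3.\end{cases}$$

As $\alpha$ crosses $1$, the coefficient of $\log T$ jumps from $\frac14$ to $\frac12$ and then to $\frac34$. Equation (1.4) shows no such transition. For every $\alpha$ it is solved by $u^*=0$, $g=0$ and $v=\alpha^2(T-t)/2$.

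### 5.3 A nonlinear expectation violating Assumption 4

In Section 5.2, take $\alpha=2$ and replace $h$ by $u+\sqrt{1+z^2}-1$. Again $\rho_\pm=\pm1$. Since $\Lambda'(0)=\sqrt5-1$ and $\Lambda''\le-1$ on $[0,1)$, we have $0<p_*<1$. Assumptions 1–3 hold with $k=3$, but $\partial_zh$ vanishes at $z_+=0$. We claim that

$$\liminf_{T\to\infty}\frac{v_T-\lambda T}{\log T}\ge\frac32\kappa+p_*,$$

so (1.5) fails.

By comparison, $R_t=T-t-Y_t\ge0$. The process $e^{-R}$ has drift at least $e^{-R}(1-u)$, and so is a submartingale. Also $1-u\ge\frac12-\ell$, because $\ell\ge\frac12(u+p_*)^2$. Therefore

$$1\ge\frac T2e^{-R_0}-\mathbb E\int_0^T\ell\,dt.$$

By (3.3), it suffices to consider controls with $p_*R_0+\mathbb E\int_0^T\ell\,dt=O(\log T)$. For these, the last inequality gives $R_0\ge\log T-O(\log\log T)$. At the same time, (3.6) gives $\mathbb E\int_0^T\ell\,dt\ge\frac32\kappa\log T-O(\log\log T)$. Substituting both bounds in (3.3) proves the claim.

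## 6 Conclusion

In the periodic, uniformly elliptic setting considered here, a controller who can commit may treat $Z$ as a free control to leading order, subject to one constraint on the average of $h$. In the nondegenerate case, meeting the terminal condition exactly costs a further $\frac12\kappa\log T$, $\kappa\log T$ or $\frac32\kappa\log T$. Classical feedbacks, including those from the extended HJB equation, lose an amount proportional to $T$.

We have not treated coefficients that depend on $Y$, vector-valued backward states, or the convergence of the bounded term in (1.5).

## References

Arisawa, M. and Lions, P.-L. (1998). On ergodic stochastic control. *Comm. Partial Differential Equations* 23.

Björk, T., Khapko, M. and Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. *Finance Stoch.* 21.

Bramson, M. (1978). Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.* 31.

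Bray, R. L. (2019). Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

Chen, Y. and Luo, P. (2023). Turnpike properties for stochastic backward linear-quadratic optimal problems. arXiv:2309.03456.

Evans, L. C. (1989). The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A* 111.

Evans, L. C. (1992). Periodic homogenisation of certain fully nonlinear partial differential equations. *Proc. Roy. Soc. Edinburgh A* 120.

Fleming, W. H. (1978). Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4.

Hu, Y., Madec, P.-Y. and Richou, A. (2015). A probabilistic approach to large time behavior of mild solutions of HJB equations in infinite dimension. *SIAM J. Control Optim.* 53.

Karnam, C., Ma, J. and Zhang, J. (2017). Dynamic approaches for some time-inconsistent optimization problems. *Ann. Appl. Probab.* 27.

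Kohlmann, M. and Zhou, X. Y. (2000). Relationship between backward stochastic differential equations and stochastic controls: a linear-quadratic approach. *SIAM J. Control Optim.* 38.

Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer.

Krylov, N. V. and Safonov, M. V. (1980). A certain property of solutions of parabolic equations with measurable coefficients. *Izv. Akad. Nauk SSSR Ser. Mat.* 44.

Lueker, G. S. (1998). Average-case analysis of off-line and on-line knapsack problems. *J. Algorithms* 29.

Peng, S. (1993). Backward stochastic differential equations and applications to optimal control. *Appl. Math. Optim.* 27.

Radner, R. (1981). Monitoring cooperative agreements in a repeated principal-agent relationship. *Econometrica* 49.

Safonov, M. V. (1988). On the classical solution of nonlinear elliptic equations of second order. *Izv. Akad. Nauk SSSR Ser. Mat.* 52.

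Wang, H., Yong, J. and Zhou, C. (2022). Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions. arXiv:2209.08994.

Xu, Y. and Yang, S. (2022). Extended dynamic programming principle and applications to time-inconsistent control. arXiv:2203.14274.

Zhang, J. (2023). Is a sophisticated agent always a wise one? arXiv:2304.12273.
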